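\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\xb}{\bar x}
\newcommand{\xs}{x^*}
\newcommand{\vt}{\vartheta}
\newcommand{\te}{\theta_{\rm e}}
\newcommand{\ac}{\alpha_{\rm c}}
\newcommand{\hc}{h_{\rm c}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}

\title{The critical population size of the hawk-dove quasispecies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary state of a Moran population of $N$ sequences of length $L$, whose letters additively encode a mixed strategy of the hawk-dove game. L\"assig, Tria and Peliti solved this model for $N=\infty$ and found a broad quasispecies. We assume that the neutral mean strategy differs from the mixed Nash equilibrium, and let $L,N\to\infty$ with $L^{-1}\log N\to\alpha$. We prove that the mean strategy converges to their value if and only if $\alpha\ge\ac$, where $\ac$ is the relative entropy per locus between ancestors and population. This threshold stays positive as the mutation rate tends to zero. For $\alpha=0$, all strategies converge to the neutral mean. If the neutral mean lies between $1/2$ and the Nash equilibrium, as it does for unbiased mutations, we also solve the phase $0<\alpha<\ac$: there are no macroscopic oscillations, and the mean and variance are given by explicit equations.
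\end{abstract}

\section{Introduction}

Deterministic theories of evolution are meant to describe large populations, and one would like to know how large. The question is acute for quasispecies theory~\cite{Eigen}, since a population occupies a tiny part of sequence space. L\"assig, Tria and Peliti~\cite{LTP} joined this theory to evolutionary games~\cite{MS} by letting each sequence encode a mixed strategy. For the hawk-dove game they found a binomial stationary distribution. It approaches the Nash equilibrium when mutations become slow, but it does not become narrow. They named the assumption of a large population as the main limitation of their approach.

Most of what is known about finite populations of sequences concerns fixed fitness landscapes. On the sharp peak, Cerf and Dalmau proved that a quasispecies can form in a population of size proportional to $L$~\cite{Cerf,CD}. For additive fitness there is a heuristic theory, which goes back to Haigh's criterion for Muller's ratchet~\cite{Haigh}. It treats the population as a wave with a deterministic bulk and a sparse \emph{edge}~\cite{TLK,RWC}. Goyal \emph{et al.}~\cite{Goyal} used it to describe a wave held at rest by beneficial mutations, and our stationary profiles follow this picture. Champagnat \emph{et al.}~\cite{CMMT} derived Hamilton-Jacobi equations with such an edge, for branching populations without interaction and on bounded time intervals. Work on drift in the hawk-dove game has dealt with a few strategies at a time~\cite{BGS,Lassig,NOR}.

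A game adds a new difficulty. Selection acts on the edge, and the result reaches the bulk only after a delay~\cite{Fisher}. The bulk in turn sets the strength of selection. In the hawk-dove game this feedback is negative, and its gain diverges as mutations become slow. Such a loop could oscillate, so finding a stationary profile does not determine the stationary law of the population.

In this paper we find the population size at which the solution of~\cite{LTP} becomes valid. On the exponential scale it is $e^{\ac L}$, with an explicit $\ac>0$, whenever the neutral mean differs from the mixed Nash equilibrium. In a population that grows subexponentially with $L$, the game has no effect on the limiting strategies. We also solve the phase between these extremes, for every gain, provided the neutral mean lies between $1/2$ and the Nash equilibrium.

The proofs follow the cumulant generating function of the population, which \emph{freezes} as in the random energy model~\cite{Derrida,DS}. We show that drift can only lower its slope at positive arguments, a form of the Hill-Robertson effect~\cite{HR}. This gives the threshold. Oscillations are then excluded with the help of a conservation law for the square root of the variance deficit.

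\section{Strategies, sequences and drift}

An individual is a sequence in $\{0,1\}^L$. Its strategy $x$, the probability of playing hawk, is its fraction of ones. In a population with mean strategy $\xb$, it earns a payoff $\phi(x|\xb)$ that is affine in each argument, with slope $\lambda(\xs-\xb)/(2\xs)$ in $x$. Here $\lambda>0$ is the value of the resource and $\xs\in(0,1)$ is the Nash equilibrium.

There are $N$ individuals, with strategies $x_1,\dots,x_N$. Each letter is redrawn at rate $\mu>0$, and then becomes a one with probability $q\in(0,1)$. We call $q$ the \emph{neutral mean}. Individual $i$ reproduces at rate $L[\phi_0+\phi(x_i|\xb)]$, where $\phi_0$ is any constant that makes these rates nonnegative. The offspring replaces a uniformly chosen individual. For $N\to\infty$ at fixed $L$ this is the model of~\cite{LTP}, in whose notation our $\mu$ is $\mu c/(c-1)$. The chain is irreducible, and all probabilities below refer to its stationary state.

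We exclude the case $q=\xs$. Exchanging zeros and ones if necessary, we may then assume
\[
0<q<\xs<1 .
\]
We measure time in units of $1/\mu$. The selection coefficient per locus becomes $h(\xb)$, where
\[
h(x)=\kappa(\xs-x),\qquad \kappa=\frac{\lambda}{2\mu\xs}.
\]
Let $\sigma^2=(L/N)\sum_i(x_i-\xb)^2$ be the scaled variance. The mean $\xb$ has expected rate of change $h(\xb)\sigma^2-(\xb-q)$, and it makes jumps of size at most $1/N$ at rate $O(LN)$. Stationarity therefore gives, for every Lipschitz function $g$,
\begin{equation}
\mathbb E\big[g(\xb)\big(h(\xb)\sigma^2-\xb+q\big)\big]=O(L/N).
\label{balance}
\end{equation}

In an infinite population, binomial distributions stay binomial, and their mean obeys
\[
\dot x=P(x):=h(x)\,x(1-x)-(x-q).
\]
The function $\hc(x)=(x-q)/[x(1-x)]$ is increasing. Hence $P$ has a single zero $x_\infty$, which lies in $(q,\xs)$. This is the mean of the quasispecies of~\cite{LTP}.

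\section{Stationary states}

Put
\[
\vt(x)=\frac12\log\frac{x(1-q)}{q(1-x)},\qquad
\KL(y\|x)=y\log\frac yx+(1-y)\log\frac{1-y}{1-x},
\]
and define $a(x)$ by $\vt(a(x))=2\vt(x)$. The number $a=a(x_\infty)$ is the mean strategy in the ancestral distribution~\cite{HRWB} of the infinite population. The critical exponent is
\begin{equation}
\ac=\KL(a\|x_\infty),\qquad
\frac{a}{1-a}=\frac{1-q}{q}\Big(\frac{x_\infty}{1-x_\infty}\Big)^2 .
\label{alphac}
\end{equation}

\begin{theorem}\label{T1}
Fix the rates and $0<q<\xs<1$. Let $L,N\to\infty$ with $L^{-1}\log N\to\alpha\in[0,\infty]$.
\begin{itemize}
\item[(i)] If $\alpha\ge\ac$, then $\xb\to x_\infty$ in probability.
\item[(ii)] If $0<\alpha<\ac$, there is $\delta>0$ such that $\mathbb P(q+\delta\le\xb\le x_\infty-\delta)\to1$.
\item[(iii)] If $\alpha=0$, then $\max_i|x_i-q|\to0$ in probability.
\end{itemize}
\end{theorem}

To describe the middle phase we introduce
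\begin{gather*}
H(x,\theta)=q(1-x)(e^\theta-1)+(1-q)x(e^{-\theta}-1),\qquad v(\theta)=h+H_x(\theta),\\
\gamma(\theta)=-v'(\theta)=qe^\theta+(1-q)e^{-\theta}\ge\gamma_0:=2\sqrt{q(1-q)} .
\end{gather*}
Subscripts on $H$ denote partial derivatives. For the moment, let $x\in(q,1)$ and $h>\hc(x)$ be independent parameters. The equation $H(n,\theta)+h(n-x)=0$ has the solution
\[
n(\theta)=x-\frac{H(x,\theta)}{v(\theta)},\qquad 0\le\theta\le2\vt(x).
\]

\begin{lemma}\label{Lprofile}
The function $n$ has a single critical point $\te$. It is a maximum, and $Y=n(\te)$ satisfies $\vt(Y)=\te$. The area
\[
A(x,h)=\int_0^{\te}\theta n'\,\dd\theta=\int_0^{\te}(Y-n)\,\dd\theta
\]
is smooth, strictly increasing in $x$ and strictly decreasing in $h$. It tends to $0$ as $x\to q$, and to $\KL(a(x')\|x')$ as $(x,h)\to(x',\hc(x'))$.
\end{lemma}

\begin{proof}
We have $v\ge v(2\vt(x))=h-\hc(x)>0$ on the interval, and $n=x$ at both ends. Also $vn'=-H_\theta(n,\theta)$. At a critical point this forces $0<n<1$, $\vt(n)=\theta$ and $vn''=-H_{\theta\theta}<0$. So there is exactly one, and it is a nondegenerate maximum. On $(0,\te)$,
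\[
\partial_xn'=h\gamma/v^2>0,\qquad \partial_hn'=-n'/v-(n-x)\gamma/v^2<0 .
\]
Since $n'(\te)=0$, the monotonicity of $A$ follows. The first limit follows from $A\le2\vt(x)$. In the second, $n$ tends to the increasing function $x'e^\theta/(1-x'+x'e^\theta)$, locally in $C^1$ on $[0,2\vt(x'))$. Hence $\te\to2\vt(x')$ and $Y\to a(x')$, and bounded convergence gives the value of the area.
\end{proof}

It follows that, for $0<\alpha<\ac$, there is exactly one $x_\alpha\in(q,x_\infty)$ with
\begin{equation}
A\big(x_\alpha,h(x_\alpha)\big)=\alpha .
\label{xalpha}
\end{equation}
It increases continuously from $q$ to $x_\infty$ with $\alpha$.

\begin{theorem}\label{T2}
In the setting of Theorem~\ref{T1}, suppose that $q\ge1/2$ and $0<\alpha<\ac$. Then $\xb\to x_\alpha$ and $\max_ix_i\to Y(x_\alpha,h(x_\alpha))$ in probability.
\end{theorem}

Without the convention $q<\xs$, the hypothesis says that $q$ lies between $1/2$ and $\xs$. It covers unbiased mutations, $q=1/2$, and also the example $q=1/4$, $\xs=1/5$ of~\cite{LTP}.

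The variance follows at once. Let $x$ be the limit of $\xb$ in Theorem~\ref{T1}(i) or Theorem~\ref{T2}. In eq.~(\ref{balance}) take $g=\zeta/h$, where the cutoff $\zeta$ equals one near $x$ and vanishes near $\xs$. Placing an indicator function between two such cutoffs gives, for every small $\varepsilon>0$,
\begin{equation}
\mathbb E\big[\sigma^2\,\big|\,|\xb-x|<\varepsilon\big]\to\frac{x-q}{h(x)} .
\label{variance}
\end{equation}
This equals the binomial value $x(1-x)$ for $x=x_\infty$, and is strictly smaller for $x=x_\alpha$.

Now let mutations become slow, $\kappa\to\infty$, after the limit $L\to\infty$. Then $x_\infty\to\xs$, and $\ac$ tends to $\ac^*=\KL(a(\xs)\|\xs)>0$. For $\xs=1/5$ one finds $\ac^*\approx0.0059$ if $q=1/4$, and $\ac^*\approx0.081$ if $q=1/2$. This number separates two regimes.

(i) For $\alpha>\ac^*$, the mean tends to $\xs$ and the variance~(\ref{variance}) tends to $\xs(1-\xs)$, as in~\cite{LTP}.

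(ii) For $0<\alpha<\ac^*$ and $q\ge1/2$, the Nash equilibrium is reached with a narrower distribution. Indeed $A=O(1/h)$ for large $h$, uniformly in $x\le\xs$. So $h(x_\alpha)$ stays bounded and $x_\alpha\to\xs$. By Lemma~\ref{Lprofile}, the variance tends to $(\xs-q)/h^*<\xs(1-\xs)$, where $A(\xs,h^*)=\alpha$.

\section{Freezing}

Run the stationary process for all $t\in\mathbb R$, and set
\[
\psi_t(\theta)=\frac1L\log\Big(\frac1N\sum_ie^{L\theta x_i}\Big),\qquad
w_i=\frac{e^{L\theta x_i}}{\sum_je^{L\theta x_j}},\qquad
m_t=\psi_t'=\sum_iw_ix_i .
\]
The function $\psi_t$ is convex, vanishes at $0$ and has slopes in $[0,1]$. With $\alpha_L=L^{-1}\log N$,
\begin{equation}
\alpha_L+\psi-\theta m=-\frac1L\sum_iw_i\log w_i\ge0,\qquad
\sum_iw_i^2=e^{-L[\alpha_L+2\psi(\theta)-\psi(2\theta)]}.
\label{weights}
\end{equation}
For $\theta>0$ we also have $\psi(\theta)\le\theta\max_ix_i\le\psi(\theta)+\alpha_L$.

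The generator multiplies $e^{L\psi}$ by $L[H(m,\theta)+h(m-\xb)]$, where $h=h(\xb)$. We therefore call the linear equation $\partial_t\psi=H(\psi',\theta)+h\psi'-h\xb$ the \emph{free evolution}. Its coefficients $h$ and $h\xb$ are always those of the actual population. Along its \emph{characteristics} $\theta_t$,
\begin{equation}
\dot\theta=-v(\theta),\qquad \dot\psi=H(0,\theta)-h\xb,\qquad \dot m=H_\theta(m,\theta).
\label{free}
\end{equation}
The last equation is affine in $m$, and contracts differences at rate $\gamma\ge\gamma_0$. Differentiation in $\theta$ gives
\begin{equation}
\frac{\dd}{\dd t}m'=-2\gamma m'+H_{\theta\theta},\qquad
\frac{\dd}{\dd t}\big[m(1-m)-m'\big]=-2\gamma\big[m(1-m)-m'\big].
\label{deficit}
\end{equation}
We write $\psi_{s,t}$ for the free evolution of $\psi_s$ up to time $t$, and $m_{s,t}$ for its slope. Throughout, $\tau=t-s$. We work in an interval $[-\Theta,\Theta]$, where $\Theta\ge1$ is arbitrary but so large that backward characteristics cannot leave it. Constants $C$ may depend on $\Theta$, $\alpha$ and the model parameters.

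The functions $\int_0^th$, $\int_0^th\xb$ and $\psi_t$, $t\in\mathbb Q$, are uniformly Lipschitz. Pass to any subsequence along which they converge jointly in law, locally uniformly, and keep the same symbols for the limit. The free evolution depends continuously on these data. It suffices to prove the theorems for every such limit.

\begin{lemma}\label{Lnoise}
Almost surely, the limit has the following properties for all rational $s<t$.
\begin{itemize}
\item[(a)] $\psi_t\le\psi_{s,t}$.
\item[(b)] Equality holds at the endpoint $\theta_t$ of a characteristic if $\alpha+2\psi_s(\theta_s)-\psi_s(2\theta_s)>C\tau$.
\item[(c)] $\psi_t-\psi_{s,t}$ is nonincreasing on the set of endpoints of characteristics that are positive on $[s,t]$.
\end{itemize}
\end{lemma}

\begin{proof}
By continuity we need only treat characteristics with rational starting points, stopped at $\pm\Theta$. In (c) we also stop them at an arbitrary positive lower level. We argue at finite $L$. The process
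\[
M_r=\exp\big(L[\psi_r(\theta_r)-\psi_{s,r}(\theta_r)]\big)
\]
is a martingale of mean one, and Markov's inequality gives (a).

The predictable quadratic variation of $M$ grows at rate at most $CLM^2\sum_iw_i^2$. The process $e^{L\psi_r(2\theta_s)-CLr}$ is a supermartingale. So, with high probability, $\psi_r(2\theta_r)\le\psi_s(2\theta_s)+C\tau$ for all $r\in[s,t]$. As long as $M\in[1/2,2]$, we also have $\psi_r(\theta_r)\ge\psi_s(\theta_s)-C\tau$. By eq.~(\ref{weights}), the hypothesis of (b), with a larger $C$, makes the quadratic variation exponentially small while these bounds hold. Doob's inequality shows that $M\to1$ uniformly on $[s,t]$. This proves (b).

For (c), take two characteristics $0<\theta<\theta'$, and let $[\,\cdot\,]$ denote the value at $\theta'$ minus the value at $\theta$. We must show that $[\log M_t]\le o(L)$ in probability. When $j$ is replaced by a copy of $i\ne j$, $\log M$ changes by
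\[
\log(1+w_i)+\log(1-w_j)+e_{ij},\qquad 0\le e_{ij}\le\frac{w_iw_j}{1-w_j}.
\]
Since $\sum_{i\ne j}e_{ij}\le1$, the expected total of these errors is $O(L/N)=o(L)$. We may therefore count births and deaths separately. There are then four kinds of events, including the two kinds of mutation. At the argument $\xi$, each changes $\log M$ by $\log(1+bw_i)$, with $b\in\{1,-1,e^\xi-1,e^{-\xi}-1\}$. Its rate is $Lk(x_i)$, where $k$ is affine, has bounded coefficients, and is nonnegative at all $x_i$ and hence at $m$. Between events, $\log M$ has derivative $-L\sum k(x_i)bw_i$, summed over individuals and kinds.

Let $\ell(z)=\log(1+z)$ for $z\ge e^{-\Theta}-1$, continued to the left by its tangent. Replacing the logarithm by $\ell$ affects only deaths with $w_j>1/2$. Such a $j$ has the largest strategy, so $w_j$ increases with $\xi$ and $[\log(1-w_j)]\le[\ell(-w_j)]$. The modified jumps are at most $Cw_i$ in size, and their compensated sum has variance $O(L)$. With $\varphi(z)=z-\ell(z)$ we obtain
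\[
[\log M_t]\le o(L)-L\int_s^t\sum k(x_i)\,[\varphi(bw_i)]\,\dd r .
\]
It remains to show that $\partial_\xi\sum_ik(x_i)\varphi(bw_i)\ge-C/L$ for each kind of event.

The function $\varphi$ is convex, with $\varphi'(0)=0$ and $\varphi'$ Lipschitz. The term coming from $\partial_\xi b$ is nonnegative, because $b\,\partial_\xi b\ge0$. The other term is
\[
L\sum_iw_i(x_i-m)\,k(x_i)\,\chi(w_i),\qquad \chi(w)=b\varphi'(bw).
\]
Here $\chi$ is nondecreasing and $0\le\chi(w)\le Cw$. Let $w_*\le1$ be the value of the formula for $w_i$ at $x_i=m$. Since $\sum_iw_i(x_i-m)=0$, we may subtract $k(m)\chi(w_*)$ from each factor $k(x_i)\chi(w_i)$. Treating the two signs of $x_i-m$ separately, we find
\[
(x_i-m)\big(k(x_i)\chi(w_i)-k(m)\chi(w_*)\big)\ge-C(x_i-m)^2\min(w_i,w_*).
\]
Finally $\min(w_i,w_*)\le e^{-L\xi|x_i-m|}$, so the right side is at least $-C/(L\xi)^2$.
\end{proof}

The proof did not use $q<\xs$, so (c) has a mirror image for negative characteristics. For the rest of this section let $\alpha>0$.

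By (a), one-sided limits $\psi_{t\pm}$ exist at every real $t$, and Lemma~\ref{Lnoise} passes to these limits. Until continuity is proved, a \emph{time} means one of the symbols $t\pm$, in their natural order. Bounded closed intervals of times are compact in the following sense: every sequence has a monotone subsequence, along which the profiles converge to the profile at some time of the interval.

By eq.~(\ref{weights}), the \emph{entropy}
\[
B_t(\theta)=\alpha+\psi_t(\theta)-\theta m_t(\theta)
\]
is nonnegative. It is nonincreasing for $\theta>0$. Under the free evolution,
\begin{equation}
\dot B=H-\theta H_\theta+hm-h\xb ,
\label{Bdot}
\end{equation}
which is bounded. We call $\theta$ \emph{frozen} at time $t$ if $\psi_t(2\theta)=2\psi_t(\theta)+\alpha$. This requires $|\theta|\ge\alpha$, so nothing is frozen if $\alpha=\infty$. Let $y_t=m_t(\infty)$ be the position of the edge. For finite $\alpha$ and $\theta>0$,
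\begin{equation}
\frac{\psi_t(\theta)+\alpha}{\theta}=y_t+\int_\theta^\infty\frac{B_t(\xi)}{\xi^2}\,\dd\xi .
\label{edge}
\end{equation}
Thus $\theta>0$ is frozen exactly when $B_t=0$ on $(\theta,\infty)$, and then $m_t=y_t$ there.

Suppose that a characteristic is never frozen on $[s,t]$. By compactness, the expression in (b) is bounded away from zero along it. Subdividing the interval shows that $\psi$ evolves freely along it. Let $\hat\theta$ be the smallest positive endpoint of a characteristic that is frozen at some time in $[s,t]$. The minimum is attained, again by compactness, and we put $\hat\theta=\infty$ if there is no such endpoint up to $\Theta$. Then
\begin{equation}
\psi_t=\psi_{s,t}\quad\text{on }[0,\min(\hat\theta,\Theta)],
\label{equal}
\end{equation}
and for small $\tau$ equality also holds in a neighbourhood of $0$.

A jump of $m_t$ would signal a separate group of individuals, whose fate could depend on chance. The next lemma rules this out.

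\begin{lemma}\label{Lkink}
The function $m_t(\theta)$ is continuous in both variables.
\end{lemma}

\begin{proof}
Suppose that $m_t$ jumps by $J\ge J_0>0$ at $\theta$. By symmetry let $\theta\ge0$. We show that $m_s$ has a jump of size at least $J+\gamma_0J_0\tau/2$ in $[-\Theta,\Theta]$, for a small $\tau$ that depends only on $J_0$ and the constants. Iteration then gives a jump larger than one, which is impossible.

If $\theta\le\hat\theta$, then $\psi_t=\psi_{s,t}$ at $\theta$ and just to its left, while $\psi_t\le\psi_{s,t}$ to its right. So $m_{s,t}$ jumps by at least $J$, and $m_s$ by at least $e^{\gamma_0\tau}J$.

If $\theta>\hat\theta$, let $r$ be a time at which the characteristic $\hat\theta_r$ ending at $\hat\theta$ is frozen. Let $J'$ be the jump of $m_r$ there. By the first case, $m_s$ has a jump of at least $e^{\gamma_0(r-s)}J'$. The left slope evolves freely along this characteristic, starting from $y_r-J'$ at time $r$. By (c), $m_t(\theta+)$ is at most the free evolution of $y_r$ along the characteristic ending at $\theta$. Since $m_t(\theta-)\ge m_t(\hat\theta-)$, we get
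\[
J\le e^{-\gamma_0(t-r)}J'+C\tau(\theta-\hat\theta).
\]
Comparing entropies gives a second bound,
\[
\theta J\le B_t(\theta-)\le B_t(\hat\theta-)\le B_r(\hat\theta_r-)+C\tau\le\hat\theta J'+C\tau .
\]
If $\theta-\hat\theta\le\sqrt\tau$, the first bound gives a jump of $m_s$ of at least $e^{\gamma_0\tau}(J-C\tau^{3/2})$. Otherwise the second gives one of at least $J(1+\sqrt\tau/\Theta)-C\tau$. Either is enough for small $\tau$.

Thus every $\psi_t$ is differentiable. By (b), $\psi_{t-}$ and $\psi_{t+}$ agree on the interval that is not frozen at time $t-$. At a finite end of this interval both have zero entropy, so both continue linearly with the same slope. Hence $\psi$ is continuous in time, and convexity gives the joint continuity of $m$.
\end{proof}

Put $x_t=m_t(0)$. Near $\theta=0$, the estimate in the proof of (b) holds uniformly in time. So the profiles converge there at all real times, and convexity shows that $\xb$ at time $t$ converges to $x_t$. By bounded convergence, the limiting coefficients are $h(x_t)$ and $h(x_t)x_t$. Equation~(\ref{balance}), with $g=(x-\xs)_+$ and with $g=(q-x)_+$, gives $q\le x_t\le\xs$. Hence $h\ge0$, and backward characteristics from positive points stay positive. From now on we consider only $\theta\ge0$, where (c) reads $m_t\le m_{s,t}$.

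\begin{lemma}\label{Lvar}
The function $m_t$ is Lipschitz, and $0\le m_t'\le m_t(1-m_t)$ almost everywhere. Moreover $m_t'\le C\tau$ almost everywhere on $[\hat\theta,\Theta]$.
\end{lemma}

\begin{proof}
Call the solutions of $p'=p(1-p)$ in $[0,1]$ logistic curves. By eq.~(\ref{deficit}), the free evolution preserves this family. Follow the characteristic through $(t,\theta)$ back to the last time $r\le t$ at which it is frozen. The slope $m$ evolves freely along it on $[r,t]$. To the right of $\theta_r$, the function $m_r$ is constant, so it lies below the logistic curve through $(\theta_r,m_r(\theta_r))$. By (c), to the right of $\theta$, $m_t$ lies below the logistic curve through $(\theta,m_t(\theta))$.

If the characteristic was never frozen, the same comparison from an arbitrary time $r$ holds up to an error $e^{-\gamma_0(t-r)}$, and we let $r\to-\infty$. This proves the first claim. If $\theta\ge\hat\theta$, then $r\ge s$. We may then compare instead with the free evolution of the constant $y_r$, whose slope is at most $C\tau$.
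\end{proof}

Define the square root of the variance deficit,
\[
\omega_t=\sqrt{m_t(1-m_t)-m_t'} .
\]
The characteristic that ends at $(t,0)$ starts at a point $\theta^\circ=O(\tau)$ at time $s$. By eqs.~(\ref{free}) and~(\ref{equal}), $x_t=m_s(\theta^\circ)-\tau(x_s-q)+O(\tau^2)$. Hence $x_t$ is Lipschitz, $\theta^\circ=\tau h(x_s)+O(\tau^2)$, and
\begin{equation}
x_t-x_s=\tau P(x_s)-\int_0^{\theta^\circ}\omega_s^2\,\dd\theta+O(\tau^2).
\label{xstep}
\end{equation}
In particular $\dot x\le P(x)$. The trajectory is bounded for all negative times, and $P<0$ above $x_\infty$. Therefore
\begin{equation}
x_t\le x_\infty,\qquad h(x_t)\ge h_\infty:=h(x_\infty)\qquad\text{for all }t.
\label{apriori}
\end{equation}

\section{The critical population size}

We now compare the population with the profiles of Lemma~\ref{Lprofile}. Let $n$ be the profile with parameters $(x',h')$, continued by the constant $Y$ beyond $\te$.

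\begin{lemma}\label{Lcomp}
Let $\alpha>0$ and $T>0$.
\begin{itemize}
\item[(a)] If $A(x',h')<\alpha$ and $h\ge h'$ on $[t-T,t]$, then $m_t\ge n-e^{-\gamma_0T}$.
\item[(b)] If $A(x',h')\ge\alpha$ and $h\le h'$ on $[t-T,t]$, then $m_t\le n+e^{-\gamma_0T}$.
\end{itemize}
\end{lemma}

\begin{proof}
Under the free evolution, $\frac{\dd}{\dd t}(m-n)=-\gamma(m-n)+Q$. The source $Q$ equals $(h-h')n'$ for $\theta\le\te$, and $H_\theta(Y,\theta)$ beyond. The latter is nonnegative and vanishes at $\te$. Note also that $A+\int_0^\theta n\ge\theta Y$, with equality at $\te$. We consider one short step $[s,t]$.

(a) Suppose that $m_s\ge n-\varepsilon$, and put $\varepsilon'=e^{-\gamma_0\tau}\varepsilon$. By eq.~(\ref{equal}), $m_t\ge n-\varepsilon'$ up to $\hat\theta$. If $\hat\theta$ is finite, then $B_t(\hat\theta)\le C\tau<\alpha-A$. Hence
\[
\hat\theta\,m_t(\hat\theta)=\alpha-B_t(\hat\theta)+\int_0^{\hat\theta}m_t\ge\hat\theta\,(Y-\varepsilon').
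\]
Since $m_t$ is nondecreasing, the bound holds beyond $\hat\theta$ as well.

(b) Suppose that $m_s\le n+\varepsilon$. On $[0,\te]$ we have $m_t\le m_{s,t}\le n+\varepsilon'$, now with $\varepsilon'=e^{-\gamma_0\tau}\varepsilon+C\tau^2$. By eq.~(\ref{edge}), $y_t\le(\alpha+\psi_t(\te))/\te\le Y+\varepsilon'$. So the bound holds everywhere.

In both cases we start from $\varepsilon=1$, iterate, and let $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
(i) For $q<x'<x_\infty$, Lemma~\ref{Lprofile} gives $A(x',h_\infty)<\ac\le\alpha$. By eq.~(\ref{apriori}), Lemma~\ref{Lcomp}(a) applies for all $T$, and gives $x_t\ge x'$. Hence $x_t=x_\infty$.

(ii) The same argument, with $x'$ close to $q$, gives the lower bound. For the upper bound, choose $x'<x_\infty$ and $h'>h_\infty$ with $A(x',h')\ge\alpha$. Choose $T$ with $e^{-\gamma_0T}<(x_\infty-x')/2$. Since $\dot x\le P(x)\le C(x_\infty-x)$, we have
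\[
x_\infty-x_s\le e^{CT}(x_\infty-x_t)\qquad\text{for }s\in[t-T,t].
\]
If $x_\infty-x_t$ were smaller than a suitable constant, we would therefore have $h\le h'$ on this interval. Lemma~\ref{Lcomp}(b) would give $x_t\le(x'+x_\infty)/2$, a contradiction. Neither bound depends on the subsequence.

(iii) Convexity gives $\psi\le\theta m$, and eq.~(\ref{weights}) gives the reverse inequality. So $\psi_t(\theta)=\theta y_t$ for $\theta\ge0$, and $y_t$ is the limit of $\max_ix_i$. Apply Lemma~\ref{Lnoise}(c) to characteristics that stay positive and of size $O(\tau)$. This gives $y_t-q\le(1-\tau)(y_s-q)+C\tau^2$. Iterating from the distant past and letting $\tau\to0$, we obtain $y_t\le q$. The mirror argument shows that the limit of $\min_ix_i$ is at least $q$.
\end{proof}

\section{Absence of oscillations}

Let $q\ge1/2$ and $0<\alpha<\ac$. We first reduce the dynamics to two inequalities for the bulk $x_t$ and the edge $y_t$, and then construct a Lyapunov function.

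By Lemma~\ref{Lvar}, $\theta\ge\log\frac{m(1-x)}{x(1-m)}$ along the profile. Hence $\alpha\ge\int_0^\infty\theta\,\dd m_t\ge\KL(y_t\|x_t)$. Choose $\bar y\in(x_\infty,a)$ with $\KL(\bar y\|x_\infty)>\alpha$. Then $y_t<\bar y$, and $(x_t,y_t)$ stays in the compact set
\[
\mathcal D=\{(x,y):\ q+\delta\le y\le\bar y,\ \ q\le x\le\min(y,x_\infty)\}.
\]
On this set write $h=h(x)$, $\vt=\vt(y)$, $R(y)=\sqrt{y(1-y)}$ and $\rho=2R(q)R(y)$. Define
\begin{gather*}
U=\Big(1+\frac{hx}q\Big)e^{-\vt},\qquad V=\Big(\frac{h(1-x)}{1-q}-1\Big)e^{\vt},\\
S=\frac{U+V}2,\qquad u=\frac{U-V}2,\qquad W=\frac{h(y-x)}\rho .
\end{gather*}
Direct substitution gives
\begin{equation}
\begin{gathered}
H(y,\theta)=\rho[\cosh(\theta-\vt)-\cosh\vt],\qquad y-q=\rho\sinh\vt,\qquad u=\cosh\vt-W,\\
\rho S=h(x+y-2xy)-(y-q),\qquad hP/R(q)^2=UV+1=S^2+1-u^2 .
\end{gathered}
\label{ident}
\end{equation}
At $(x_\infty,a)$ we have $U=1$ and $V=-1$. Both $hx$ and $h(1-x)$ decrease on $[1/2,\xs]$. Therefore $U>1$, $V>-1$ and $S>0$ on $\mathcal D$.

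The minimal speed of the edge will be $\rho c$, where
\[
c=\inf_{\theta>0}\frac{\cosh(\theta-\vt)-u}{\theta}.
\]
This function is continuous on $\mathcal D$ and has the sign of $1-u$. For fixed $y$, $u$ has a positive derivative in $x$. It exceeds one at $x=y$, and also at $x=x_\infty$, where $V=-1/U$. It is less than one at $x=q$, since
\[
h(q)>h_\infty=-H_x(\vt(a))\ge1-e^{-\vt}\ge\tanh(\vt/2).
\]
So $c$ vanishes on a smooth curve $x=X(y)$, and has the sign of $X(y)-x$.

\begin{lemma}\label{Lreduce}
The function $y_t$ is Lipschitz, with $\dot y\ge\rho c$ almost everywhere. There is a bounded functional $E_t$ of $\psi_t$ such that, for every constant $F>0$,
\begin{equation}
E_t-E_s+F\,(x_t-x_s)\le\tau\,\Gamma(F)+O(\tau^2),\qquad
\Gamma(F)=\frac h{4F}+FP-R(q)S ,
\label{Estep}
\end{equation}
where $\Gamma$ is evaluated at $(x_t,y_t)$.
\end{lemma}

\begin{proof}
Since $m\le\bar y<1$, there is a $\Theta_1$ beyond which $v<0$, the rate~(\ref{Bdot}) is negative, and $H_\theta/|v|\ge(1-\bar y)/2$. Follow an unfrozen point $\theta>\Theta_1$ backward in time. Its entropy increases, so it stays unfrozen until it reaches $\Theta_1$. On the way $m$ changes by at least $(1-\bar y)(\theta-\Theta_1)/2$, which cannot exceed one. We may therefore fix $\Theta$ so that $\Theta-1$ is always frozen. Then $y_t=(\psi_t(\Theta)+\alpha)/\Theta$ is continuous, and $y_t-y_s\le C\tau$ by Lemma~\ref{Lnoise}(a).

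Fix $t$ and let $s\uparrow t$. Choose $\theta$ with $B_t(\theta)=C\tau$, where $C$ exceeds the bound on~(\ref{Bdot}). The characteristic ending at $\theta$ is unfrozen on $[s,t]$. As $\tau\to0$, $\theta$ tends to the first frozen point at time $t$, so eq.~(\ref{edge}) gives $\psi_t(\theta)=\theta y_t-\alpha+o(\tau)$. It also gives $\psi_s(\theta_s)\ge\theta_sy_s-\alpha$. Inserting these into eq.~(\ref{free}), we find
\[
\theta(y_t-y_s)\ge\tau[H(y,\theta)+h(y-x)]-o(\tau)\ge\tau\theta\rho c-o(\tau).
\]
The lower left Dini derivative of the continuous function $y$ is thus everywhere at least $\rho c$. This proves the first claim.

Under the free evolution, $\omega$ decays at rate $\gamma$ by eq.~(\ref{deficit}), while neighbouring characteristics separate at rate $\gamma$. Hence \emph{the measure $\omega\,\dd\theta$ is conserved}. Let $\tilde m=m_{s,t}$, and define $\tilde\omega$ from $\tilde m$. Writing $R$ and $R'$ for their values at $y$, we have
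\[
\int_0^\Theta\tilde\omega=\int_0^\Theta\omega_s-\int_0^{\theta^\circ}\omega_s+\tau R\,v(\Theta)+O(\tau^2).
\]
On $[0,\hat\theta]$ the functions $m_t$ and $\tilde m$ agree. On $[\hat\theta,\Theta]$ both are nondecreasing and, by Lemma~\ref{Lvar}, equal to $y+O(\tau)$. There, the same lemma and the concavity of the square root give
\[
\omega_t=R(m_t)-\frac{m_t'}{2R(m_t)}+O(\tau^2),\qquad
\tilde\omega\le R(\tilde m)-\frac{\tilde m'}{2R(\tilde m)} .
\]
Integration yields
\[
\int_0^\Theta(\omega_t-\tilde\omega)\ge R'\,(\psi_t-\psi_{s,t})(\Theta)-\frac{(m_t-\tilde m)(\Theta)}{2R}-O(\tau^2).
\]
Up to $O(\tau^2)$, the two differences on the right are $\Theta(y_t-y_s)-\tau[H+h(y-x)]$ and $y_t-y_s-\tau H_\theta$, with $H$ and $H_\theta$ evaluated at $(y,\Theta)$. The terms proportional to $\tau$ combine through the identity
\[
2R^2v-(1-2y)[H+h(y-x)]+H_\theta=h(x+y-2xy)-(y-q)=\rho S,
\]
which holds for every $\theta$. Consequently the functional
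\[
E_t=\Theta R(y_t)-\arcsin\sqrt{y_t}-\int_0^\Theta\omega_t\,\dd\theta
\]
satisfies $E_t-E_s\le\int_0^{\theta^\circ}\omega_s-\tau R(q)S+O(\tau^2)$. Now use $\omega\le1/(4F)+F\omega^2$ and eq.~(\ref{xstep}).
\end{proof}

To turn $E$ into a Lyapunov function we add a function of $(x,y)$, in the manner of a verification argument in optimal control.

\begin{lemma}\label{LPhi}
There are a relatively open set $\Omega\subset\mathcal D$ containing $\{c\le0\}$ and a continuous function $\Phi:\mathcal D\to[-\infty,\infty)$, equal to $-\infty$ outside $\Omega$ and of class $C^1$ on $\Omega$, such that on $\Omega$:
\begin{itemize}
\item[(a)] $\Phi_x>0$ and $\Gamma(\Phi_x)+\rho c\,\Phi_y\le0$, with strict inequality if $c\ne0$;
\item[(b)] $\Phi_y<0$ if $c\ge0$, and $\Gamma(\Phi_x)<0$ if $c<0$.
\end{itemize}
\end{lemma}

\begin{proof}
We shall define continuous, piecewise smooth functions $\Sigma$ and $K$ on $\mathcal D$, with $K>0$ for $x<y$. Wherever $\Sigma>0$, put
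\[
F=\frac h{2R(q)\Sigma},\qquad \Psi=\frac K{2R(y)\Sigma}.
\]
We require that there
\begin{equation}
\Gamma(F)\le\rho c\,\Psi,\qquad \partial_yF+\partial_x\Psi>0,
\label{require}
\end{equation}
the second inequality in the interior of each piece.

Use $\vt$ as a coordinate in place of $y$, so that $\dd\vt/\dd y=1/(2R(y)^2)$, and let $D=-(\rho/h)\partial_x$. The second expression in~(\ref{require}) is then a positive multiple of
\[
I=-\partial_\vt\Sigma+K\,D\Sigma-\Sigma\,DK .
\]
We have $\partial_\vt S=-u$ and $\partial_\vt u=-S$. By eq.~(\ref{ident}),
\[
DS=2y-1+G,\qquad Du=-1-\frac{GW}{S+\sinh\vt},\qquad G=\frac{x+y-2xy}{\xs-x}.
\]
Here $G\ge1$, because $x+y-2xy=1-x+(2x-1)(1-y)$.

In the first two regions below we take $\Sigma=S-f$, where $f$ and $K$ are functions of $(u,\vt)$. The first inequality in~(\ref{require}) then becomes
\begin{equation}
f^2+1-u^2\le2Kc .
\label{HJ}
\end{equation}
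Let a prime denote $-\partial_u$, and let $f_\vt$ be the derivative at fixed $u$. Then $I=I_1+(2y-1)K+GI_2$, where
\[
I_1=u+f_\vt+f'(f-K)+(f'-K')\Sigma,\qquad
I_2=K-\frac{W(f'K+K'\Sigma)}{S+\sinh\vt}.
\]

\emph{The region $u\ge1$.} Let $\theta\in[0,\vt]$ be the minimizer in the definition of $c$, with $\theta=0$ when $W=0$. Then $c=\sinh(\theta-\vt)\le0$ and $u=\cosh(\theta-\vt)-\theta c$. Take
\[
f=c,\qquad K=\theta\cosh(\theta-\vt)-\theta^2c/2 .
\]
We have $\Sigma\ge S>0$, and (\ref{HJ}) is an equality. Differentiation gives $f'=1/\theta$, $f_\vt=-c/\theta$ and $K'=1/\theta-\theta/2$. Hence $I_1=\theta(\Sigma-c)/2>0$ for $W>0$.

Convexity of $\cosh$ gives $Wf'\le c+\sinh\vt$. At fixed $\vt$, the minimizer $\theta$ increases with $W$. So $K$ is a concave function of $W$ that vanishes at $0$, and $WK'\le K$. Together these bounds give $W(f'K+K'\Sigma)\le K(S+\sinh\vt)$, that is, $I_2\ge0$.

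\emph{The region $0\le u\le1$.} Take
\[
Z=\sqrt{\cosh^2\vt-u^2},\qquad f=Z-\sinh\vt,\qquad K=\vt+f .
\]
At $u=1$ this agrees with the previous choice. Put $g=1-u$, and let $b\ge0$ solve $\vt b+b^2/2=g$. Since $\cosh\eta-u\ge g+\eta^2/2\ge b(\vt+\eta)$ for all $\eta$, we have $c\ge b$. Moreover
\[
2Kb-(f^2+1-u^2)=g^2-(b-f)^2 .
\]
So (\ref{HJ}) will follow from $b-g\le f\le b$. Now $f$ is the nonnegative root of $f\sinh\vt+f^2/2=g-g^2/2$, which shows that $f\le b$. Suppose that $d=b-g$ is positive. Then $d\le(1-\vt)b\le e^{-\vt}b$, so $d\sinh\vt\le\vt b$. Also $d^2\le b^2-g^2$. Hence $d\sinh\vt+d^2/2\le g-g^2/2$, and $d\le f$.

Next, $f'=K'=u/Z$ and $f_\vt=-f\cosh\vt/Z$. The ratio $z=W/Z$ lies in $[\tanh(\vt/2),1]$, and
\[
I_1=\frac{u(f+\sinh\vt-\vt)-f\cosh\vt}{Z}\ge-fz,\qquad
I_2=K-uz\,\frac{S+\vt}{S+\sinh\vt}\ge K-uz .
\]
From $Z(1-z^2)=2uz$ we get $Z(1-z)\ge uz$. Also $(1-z)\sinh\vt\le1-e^{-\vt}<\vt$. Therefore
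\[
K-fz=\vt+Z(1-z)-(1-z)\sinh\vt>uz .
\]
Thus $I_2>fz\ge0$, and $G\ge1$ gives $I>0$.

\emph{The region $u\le0$.} Here $V\ge U>1$. Take
\[
\Sigma=\sqrt{UV}-e^{-\vt},\qquad K=\vt+e^{-\vt}>1 ,
\]
which agrees with the previous choice at $u=0$. Since $S\ge\sqrt{UV}$, we have $\Gamma(F)\le R(q)(e^{-2\vt}+1)/(2\Sigma)$. The function $c$ increases as $u$ decreases, so (\ref{HJ}) at $u=0$ gives the first inequality in~(\ref{require}).

The product $UV$ does not depend on $y$. Hence $I=-e^{-\vt}+K\,D\sqrt{UV}$. By eq.~(\ref{ident}),
\[
-\partial_x(hP)=\kappa[P+hR(x)^2]+h^2(2x-1)+h\ge2\kappa R(x)\sqrt{hP}\ge2\kappa R(x)R(q)\sqrt{UV}.
\]
Using $1/2\le q\le x$, we conclude that
\[
D\sqrt{UV}\ge\frac{2R(y)R(x)}{\xs-x}\ge\frac{2xR(y)}{R(x)}\ge\frac{R(y)}{R(q)}=\frac yq\,e^{-\vt}.
\]
So $I>0$, and (\ref{require}) is established in all three regions.

Let $\Omega$ be the set of points $(x,y)$ such that $\Sigma>0$ on the closed horizontal segment from $(x,y)$ to $(X(y),y)$. On $\Omega$ define
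\[
\Phi(x,y)=\Phi_0(y)+\int_{X(y)}^xF(\xi,y)\,\dd\xi ,
\]
with $\Phi_0$ chosen so that $\Phi_y=-\Psi$ on the curve $x=X(y)$. Each horizontal line meets each interface between the regions at most once. The only singularity of $\partial_yF$ in $\Omega$ is at $x=y$, and is of the integrable order $(y-x)^{-1/2}$. Hence $\Phi$ is $C^1$, and
\[
\Phi_y+\Psi=\int_{X(y)}^x(\partial_yF+\partial_x\Psi)\,\dd\xi
\]
has the sign of $-c$. Together with~(\ref{require}) this proves (a). It also proves (b), except that the second inequality there remains to be examined on the diagonal $x=y$, where $K=0$.

On the diagonal we have $\Gamma(F)=0$, and (a) gives $\rho c\,\Phi_y<0$. Moreover $\Gamma'(F)<0$ there, since $\Sigma^2=(S+\sinh\vt)^2>S^2+1-u^2$. Add to $\Phi$ the function $\varepsilon\,\zeta(x-y)$, where $\zeta$ is smooth, has $\zeta'(0)=1$, and is supported so close to $0$ that $c<0$ on the corresponding strip. For small $\varepsilon>0$, this makes $\Gamma(\Phi_x)$ negative near the diagonal. By compactness it preserves all the other strict inequalities.

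Finally, $\Sigma$ is Lipschitz on $\{u\le1\}$ and bounded away from zero on $\{u\ge1\}$. So the integral defining $\Phi$ tends to $-\infty$ as one approaches $\mathcal D\setminus\Omega$. This gives the stated continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Put
\[
\hat\Phi(x,y)=\max_{y\le y'\le\bar y}\Phi(x,y'),\qquad \mathcal V_t=E_t+\hat\Phi(x_t,y_t).
\]
The function $\hat\Phi$ is continuous with values in $[-\infty,\infty)$, and locally Lipschitz where it is finite. By eq.~(\ref{Estep}), $E_t-Ct$ is nonincreasing. So on any interval where $\mathcal V$ is finite, it is differentiable almost everywhere and $\mathcal V_t-\mathcal V_s\le\int_s^t\dot{\mathcal V}$.

Consider a time $t$ at which $\mathcal V$, $x$ and $y$ are differentiable, and let $y'$ be a maximizer for $(x_t,y_t)$. If $y'=y_t$, then $\Phi_y\le0$ there. Since $\hat\Phi(x_s,y_s)\ge\Phi(x_s,y_s)$, Lemma~\ref{Lreduce} gives
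\[
\dot{\mathcal V}\le\Gamma(\Phi_x)+\Phi_y\dot y\le\Gamma(\Phi_x)+\rho c\,\Phi_y .
\]
If $y'>y_t$, then $\Phi_y(x_t,y')\ge0$, so $c(x_t,y')<0$ by Lemma~\ref{LPhi}(b). From $\partial_\vt u=-S$ and $\partial_\vt S=-u$ we get $S(x_t,y_t)\ge S(x_t,y')$. Now use $\hat\Phi(x_s,y_s)\ge\Phi(x_s,y')$ and eq.~(\ref{Estep}) with $F=\Phi_x(x_t,y')$. They bound $\dot{\mathcal V}$ by the value of $\Gamma(\Phi_x)$ at $(x_t,y')$, which is negative. In both cases $\dot{\mathcal V}\le0$, with strict inequality unless $c(x_t,y_t)=0$.

Since $E$ is bounded and $\hat\Phi$ is continuous, finiteness of $\mathcal V$ at one time implies finiteness at all earlier times. If $\mathcal V$ were $-\infty$ from some time on, the trajectory would remain in the compact set $\mathcal D\setminus\Omega$. There $c$ is bounded below by a positive constant, and $y$ would grow without bound. So $\mathcal V$ is finite and nonincreasing on $\mathbb R$.

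The law of $\mathcal V_t$ does not depend on $t$. Hence $\mathcal V$ is almost surely constant in time, and $c=0$ along the trajectory. Then $y_t$ is nondecreasing, and for the same reason it is constant. Thus $x_t=X(y_t)$ equals a constant $x$, which lies in $(q,x_\infty)$ by Theorem~\ref{T1}(ii).

Apply Lemma~\ref{Lcomp} with $h'=h(x)$ and $T\to\infty$. If $A(x,h(x))<\alpha$, part (a) with $x'$ slightly larger than $x$ gives the contradiction $x\ge x'$. If $A(x,h(x))>\alpha$, part (b) with $x'$ slightly smaller gives $x\le x'$. Therefore $x=x_\alpha$. The same lemma, with $x'\uparrow x_\alpha$ in (a) and $x'=x_\alpha$ in (b), gives $m_t=n$ and $y_t=Y$. Finally, $y_t$ is the limit of $\max_ix_i$, by the bounds stated after eq.~(\ref{weights}).
\end{proof}

\section{Discussion}

The threshold has a genealogical meaning. In the binomial quasispecies, a fraction $e^{-\ac L+o(L)}$ of the population carries the strategy $a$ of the distant ancestors. Theorem~\ref{T1} says that the deterministic mean is correct exactly when, on the exponential scale, the population is large enough to contain this class. This is an analogue of Haigh's criterion~\cite{Haigh}, with the ancestral class in place of the fittest one. A relative entropy sets the sample size in importance sampling in a similar way~\cite{ChD}.

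The role of the game is clearest for slow mutations. In a fixed additive landscape, both $a$ and $x_\infty$ would tend to one, and the relative entropy~(\ref{alphac}) would vanish. Near a mixed Nash equilibrium, selection weakens together with mutation, and the ancestors remain exponentially rare. The near-neutrality that keeps the quasispecies of~\cite{LTP} broad thus also makes it require an exponentially large population.

Some questions remain open. For $q<\xs$ and $q<1/2$, Theorem~\ref{T1} locates the threshold, but we have not excluded oscillations below it, and so have not proved that eq.~(\ref{xalpha}) gives the mean. Our results concern the exponential scale of $N$ and do not resolve the critical window. The comparison arguments use a one-dimensional, additive strategy and asexual reproduction. Games with more basic strategies, epistatic genotype-phenotype maps and recombination will need further ideas.

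\begin{thebibliography}{99}
\bibitem{Eigen} M.~Eigen, \emph{Naturwissenschaften} \textbf{58} (1971) 465.
\bibitem{LTP} M.~L\"assig, F.~Tria and L.~Peliti, \emph{Evolutionary games and quasispecies}, arXiv:cond-mat/0209086.
\bibitem{MS} J.~Maynard Smith, \emph{Evolution and the Theory of Games} (Cambridge University Press, 1982).
\bibitem{Cerf} R.~Cerf, \emph{Critical population and error threshold on the sharp peak landscape for a Moran model}, arXiv:1205.3435.
\bibitem{CD} R.~Cerf and J.~Dalmau, \emph{The distribution of the quasispecies for a Moran model on the sharp peak landscape}, arXiv:1312.2755.
\bibitem{Haigh} J.~Haigh, \emph{Theor. Popul. Biol.} \textbf{14} (1978) 251.
\bibitem{TLK} L.~S.~Tsimring, H.~Levine and D.~A.~Kessler, \emph{Phys. Rev. Lett.} \textbf{76} (1996) 4440.
\bibitem{RWC} I.~M.~Rouzine, J.~Wakeley and J.~M.~Coffin, \emph{Proc. Natl. Acad. Sci. USA} \textbf{100} (2003) 587.
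\bibitem{Goyal} S.~Goyal, D.~J.~Balick, E.~R.~Jerison, R.~A.~Neher, B.~I.~Shraiman and M.~M.~Desai, \emph{Rare beneficial mutations can halt Muller's ratchet}, arXiv:1110.2939.
\bibitem{CMMT} N.~Champagnat, S.~M\'el\'eard, S.~Mirrahimi and V.~C.~Tran, \emph{From stochastic individual-based models to free-boundary Hamilton-Jacobi equations}, arXiv:2604.06516.
\bibitem{BGS} C.~T.~Bergstrom and P.~Godfrey-Smith, \emph{Biol. Philos.} \textbf{13} (1998) 205.
\bibitem{Lassig} M.~L\"assig, \emph{Quantum game theory}, arXiv:cond-mat/0206093.
\bibitem{NOR} B.~Nunn, M.~Ortgiese and T.~Rogers, \emph{Emergence of polymorphism in stochastic evolutionary games}, arXiv:2607.14950.
\bibitem{Fisher} D.~S.~Fisher, \emph{J. Stat. Mech.} (2013) P01011.
\bibitem{Derrida} B.~Derrida, \emph{Phys. Rev. B} \textbf{24} (1981) 2613.
\bibitem{DS} B.~Derrida and H.~Spohn, \emph{J. Stat. Phys.} \textbf{51} (1988) 817.
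\bibitem{HR} W.~G.~Hill and A.~Robertson, \emph{Genet. Res.} \textbf{8} (1966) 269.
\bibitem{HRWB} J.~Hermisson, O.~Redner, H.~Wagner and E.~Baake, \emph{Theor. Popul. Biol.} \textbf{62} (2002) 9.
\bibitem{ChD} S.~Chatterjee and P.~Diaconis, \emph{Ann. Appl. Probab.} \textbf{28} (2018) 1099.
\end{thebibliography}

\end{document}
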